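\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\er}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
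\DeclareMathOperator{\rank}{rank}

\title{Sharp Dimension-free Bounds for Dependent Sample Covariance Matrices under Convex Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what becomes of the dimension-free bound of Nakakita, Alquier and Imaizumi for dependent sample covariance matrices when their log-Sobolev inequality is weakened to an inequality for convex functions. Suppose that the joint law of $n$ whitened observations satisfies a convex Poincar\'e inequality with constant $K\in[4,n]$. Over covariance matrices with norm one and effective rank at most $r$, the worst expected error in operator norm has order $\min\{1,\sqrt{Kr^{3/2}/n}\}+Kr/n$. The required sample size is therefore $Kr^{3/2}$ instead of $Kr$, and no other estimator improves this order. The lower bound comes from an explicit example: when $n=o(p^{3/2})$, there are $n$ isotropic subgaussian vectors in $\R^p$ that have joint convex Poincar\'e constant $1+o(1)$ and always lie in a common hyperplane. Under convex concentration with tails $\exp(-t^\alpha)$, $1\le\alpha\le2$, the sharp exponent of $r$ is $\min\{3/2,2/\alpha\}$. A variant of the example shows that subgaussian convex concentration does not imply the uniform Hanson--Wright inequality, which answers a question of Adamczak.
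\end{abstract}

\section{Introduction}

We study how large the error of a sample covariance matrix can be when the dependence among the observations is controlled only by a concentration inequality for their joint law. Let $X_1,\ldots,X_n$ be centered random vectors in $\R^p$ with a common covariance matrix $\Sigma$. The quantity of interest is
\[
\|\hS-\Sigma\|,\qquad \hS:=\frac1n\sum_{i=1}^nX_iX_i^\top ,
\]
where $\|\cdot\|$ is the operator norm. A bound is called \emph{dimension-free} if it involves the effective rank $\er(\Sigma):=\tr(\Sigma)/\|\Sigma\|$ in place of $p$.

The independent case is well understood. For Gaussian vectors, a sample size of order $\er(\Sigma)$ is necessary and sufficient \citep{KL17}; a variational proof of the upper bound is given by \citet{Zhi24}. Gaussian tails are not needed for a linear sample size. It is enough that the law is log-concave \citep{ALPT10} or that all its projections have suitable polynomial tails \citep{SV13}. A lower bound on $\hS$ requires only fourth moments \citep{Oli16}.

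For dependent vectors, \citet{NAI24} proposed a dimension-free bound under weak dependence and heavy tails, and they raised the problem of finding lower bounds. Their corrigendum \citep{NAI25} replaces the original assumptions with a log-Sobolev inequality, with constant $K$, for the joint law of $(\Sigma^{-1/2}X_i)_{i\le n}$. It shows that if $n\ge2K(9\er(\Sigma)+4t)$, then with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:source}
\|\hS-\Sigma\|\le12\sqrt K\,\|\Sigma\|\sqrt{\frac{9\er(\Sigma)+4t}{n}} .
\end{equation}
\citet{Nak26} applies this approach to the Langevin algorithm. \citet{KZ24} obtain a sample size that is linear up to logarithms for reversible Markov chains with a spectral gap whose stationary law satisfies a Poincar\'e inequality. \citet{HT21} derive matrix concentration, with a logarithmic factor, from a Poincar\'e inequality for all smooth functions.

A log-Sobolev inequality excludes discrete innovations and forces Gaussian tails. On the other hand, the proof of \eqref{eq:source} uses it only to control convex quadratic forms \citep[Remark 2]{NAI25}. This suggests assuming concentration for \emph{convex} functions only, which admits discrete variables \citep{Tal95,Sam00}, and then allowing heavier tails. The standard hypothesis of this kind is the convex Poincar\'e inequality \citep{BG99,AS19}. Under it, a computation in the Frobenius norm shows that $O(K\er(\Sigma)^2)$ samples suffice, and Gaussian examples need order $K\er(\Sigma)$. We know of no earlier result that narrows this gap.

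\subsection{Focus and Result}

We show that neither of these two orders is the correct one. Let $4\le K\le n$, and take the worst case over $\|\Sigma\|=1$, $\er(\Sigma)\le r$, and all joint laws satisfying the hypothesis. We prove
\begin{equation}\label{eq:intro}
\sup\E\|\hS-\Sigma\|\asymp\min\left\{1,\;r^{\gamma}\sqrt{\frac Kn}\right\}+\frac{Kr}{n},
\end{equation}
with absolute constants and the following exponents.
\begin{center}
\begin{tabular}{lcc}
\hline
Hypothesis on the whitened sample & $\gamma$ & Sample size\\
\hline
convex concentration with tails $\exp(-t^\alpha)$, $4/3\le\alpha\le2$ & $1/\alpha$ & $Kr^{2/\alpha}$\\
convex concentration with tails $\exp(-t^\alpha)$, $1\le\alpha\le4/3$ & $3/4$ & $Kr^{3/2}$\\
convex Poincar\'e inequality & $3/4$ & $Kr^{3/2}$\\
\hline
\end{tabular}
\end{center}
The results have four consequences. (i) Among convex concentration hypotheses, the rate in \eqref{eq:source} holds for Gaussian tails and fails by a power of $r$ for every $\alpha<2$. (ii) The loss stops growing once $\alpha$ reaches $4/3$. (iii) The loss is one-sided: the largest eigenvalue of $\hS-\Sigma$ keeps the Gaussian rate. The side that fails is the one that needs the fewest assumptions under independence. (iv) No estimator avoids the first term of \eqref{eq:intro}.

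The proofs contain two new ingredients. The first is a convex Poincar\'e inequality for Gaussian samples whose variance is reduced in one hidden random direction. Such spiked models are standard in detection theory \citep{PWBM18}. We show that convex functions are much less sensitive to the hidden direction than their Lipschitz constants suggest. The second is an inequality that bounds the largest eigenvalue of an arbitrary symmetric random matrix by second moments alone. It gives the matching upper bounds without logarithms.

\subsection{Organization}

The assumptions and examples are in Section \ref{sec:setting}, and the theorems are stated in Section \ref{sec:result}. Section \ref{sec:application} applies the construction to minimax estimation and to the uniform Hanson--Wright inequality. The theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:conclusion} lists their limitations. The applications are proved in the appendix.

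\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the sum of the singular values, and $\|\xi\|_{L^q}=(\E|\xi|^q)^{1/q}$. Spaces of matrices carry the inner product $\langle A,B\rangle=\tr(A^\top B)$. For symmetric $T$, let $\lambda_+(T)=\max\{\lambda_{\max}(T),0\}$. For convex $f$, let $|\nabla f|(z)$ be the largest norm of a subgradient at $z$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Dependent Vectors with Convex Concentration}\label{sec:setting}

\subsection{Setup}

Let $Z$ be a random $n\times p$ matrix whose rows $Z_i^\top$ satisfy $\E[Z_i]=0$ and $\E[Z_iZ_i^\top]=I_p$. The observations are $X_i=\Sigma^{1/2}Z_i$, where $\Sigma\ne0$ is positive semi-definite. We consider two alternative assumptions on the law of $Z$.

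\begin{assumption}[Convex Poincar\'e inequality]\label{asm:cp}
For every convex $f:\R^{n\times p}\to\R$,
\[
\Var(f(Z))\le K\,\E\big[|\nabla f|(Z)^2\big].
\]
\end{assumption}

\begin{assumption}[Convex concentration of order $\alpha$]\label{asm:cc}
For a given $\alpha\in[1,2]$, every convex $1$-Lipschitz $f:\R^{n\times p}\to\R$ and every $q\ge2$ satisfy
\[
\|f(Z)-\E f(Z)\|_{L^q}\le\sqrt K\,q^{1/\alpha}.
\]
\end{assumption}

Up to absolute constants, Assumption \ref{asm:cc} is the tail bound $2\exp(-c(t/\sqrt K)^\alpha)$. Both assumptions need only be checked for smooth convex Lipschitz functions. Indeed, a convex $f$ is the increasing limit of the convex Lipschitz functions $\inf_y\{f(y)+j\|\cdot-y\|_F\}$, whose subgradients have norm at most $|\nabla f|$. The mollifications $f_\delta$ of a convex Lipschitz $f$ converge uniformly and satisfy $\limsup_{\delta\to0}|\nabla f_\delta|\le|\nabla f|$. Both inequalities pass to images under a linear map, with $K$ multiplied by the squared norm of the map.

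From now on we fix one of the two assumptions, and we write $Z\in\cC$ if $Z$ satisfies it. We set
\begin{equation}\label{eq:gamma}
\eps:=\sqrt{\frac Kn},\qquad
\gamma:=\begin{cases}3/4&\text{under Assumption \ref{asm:cp}},\\ \min\{3/4,1/\alpha\}&\text{under Assumption \ref{asm:cc}},\end{cases}
\qquad \phi(x):=\min\{1,\eps x^\gamma\}.
\end{equation}

\subsection{Examples}

\subsubsection{Log-Sobolev Laws and Linear Processes}

A log-Sobolev inequality with constant $K$ implies both assumptions with the same $K$ (Lemma \ref{lem:lsi}). Thus the setting of \citet{NAI25} is included.

Assumption \ref{asm:cp} also covers discrete innovations. A bounded real variable satisfies a convex Poincar\'e inequality, and so does a two-sided geometric variable \citep{BG99}. The latter satisfies neither the usual Poincar\'e inequality nor a subgaussian bound. Let $Z_i=\sum_{j=0}^mA_j\zeta_{i-j}$ with $\sum_jA_jA_j^\top=I_p$, where all coordinates of all $\zeta_i$ are independent and standardized, with convex Poincar\'e constant $K_0$. The inequality tensorizes, so Assumption \ref{asm:cp} holds with $K=K_0(\sum_j\|A_j\|)^2$.

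\subsubsection{Hidden Negative Spike}

Our lower bounds use the following law.

\begin{example}[Hidden negative spike]\label{ex:spike}
Fix $\theta\in[0,1]$ and a subspace $\cV\subset\R^p$ of dimension $k\ge2$, with orthogonal projection $\Pi$. Let $v$ be uniform on the unit sphere of $\cV$, and let $G$ be an independent $n\times p$ standard Gaussian matrix. Put
\[
B_v:=I_p-\theta vv^\top,\qquad \eta:=2\theta-\theta^2\in[\theta,1],\qquad \Delta:=\E[B_v^2]=I_p-\frac\eta k\Pi ,
\]
and define $Z:=GB_v\Delta^{-1/2}$.
\end{example}

The rows of $Z$ are centered, isotropic, uncorrelated and exchangeable. Given $v$, they are Gaussian with covariance at most $2I_p$, so $\E\exp(u^\top Z_i)\le\exp(\|u\|^2)$ for all $u$.

\section{Main Results}\label{sec:result}

We first describe the concentration of Example \ref{ex:spike}. We then give upper bounds for the whole class, and finally combine the two.

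\subsection{Result on the Hidden Negative Spike}

\begin{theorem}[convex concentration of the example]\label{thm:spike}
The matrix $Z$ of Example \ref{ex:spike} satisfies Assumption \ref{asm:cp} with
\[
K=\frac k{k-1}\left(1+\frac{288\,\theta^2n}{k^{3/2}}\right).
\]
For each $\alpha\in[1,2]$, it also satisfies Assumption \ref{asm:cc} with
\[
K=2\left(1+20\,\theta\sqrt n\,k^{-\min\{3/4,1/\alpha\}}\right)^2 .
\]
\end{theorem}

Take $k=p$, $\theta=1$ and $\Sigma=I_p$. All observations are then orthogonal to $v$, so $\hS$ is singular and $\|\hS-\Sigma\|\ge1$ almost surely. Nevertheless, if $n=o(p^{3/2})$, the convex Poincar\'e constant tends to $1$, which is its value for independent standard Gaussian entries. For $\alpha<2$, we can likewise let $n/p\to\infty$ while Assumption \ref{asm:cc} holds with $K=4$. Hence \eqref{eq:source} does not extend to either class, whatever the numerical constants.

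\subsection{Upper Bounds}

Let $N(s)$ be the number of eigenvalues of $\Sigma$ that are at least $s$. Define
\begin{gather*}
\cG(\Sigma):=\eps\sqrt{\|\Sigma\|\tr(\Sigma)}+\eps^2\tr(\Sigma),\\
\cL(\Sigma):=\sup_{0<s\le\|\Sigma\|}s\,\phi(N(s)),\qquad
\cU(\Sigma):=\int_0^{\|\Sigma\|}\phi(N(s))\,\mathrm ds .
\end{gather*}
The first quantity is the rate for $n/K$ independent Gaussian observations.

\begin{theorem}[upper and lower deviations]\label{thm:upper}
Let $K\le n$ and $Z\in\cC$. Then
\begin{align}
\E\lambda_+(\hS-\Sigma)&\le C\,\cG(\Sigma),\label{eq:top}\\
\E\lambda_+(\Sigma-\hS)&\le C\big(\cG(\Sigma)+\cU(\Sigma)\big).\label{eq:bottom}
\end{align}
\end{theorem}

\subsection{Sharp Rate}

\begin{theorem}[lower bound for every covariance matrix]\label{thm:lower}
Let $4\le K\le n$. For every $\Sigma$,
\[
\sup_{Z\in\cC}\E\|\hS-\Sigma\|\ge c\big(\cG(\Sigma)+\cL(\Sigma)\big).
\]
\end{theorem}

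\begin{corollary}[sharp dimension-free rate]\label{cor:sharp}
Let $4\le K\le n$ and $1\le r\le p$. Then
\[
\sup_{\|\Sigma\|=1,\ \er(\Sigma)\le r}\ \sup_{Z\in\cC}\ \E\|\hS-\Sigma\|\asymp\min\left\{1,r^\gamma\sqrt{\frac Kn}\right\}+\frac{Kr}n .
\]
Moreover, for each individual $\Sigma$, the bound of Theorem \ref{thm:lower} is sharp up to a factor $C\log(e\,\er(\Sigma))$.
\end{corollary}

For a small relative error $\delta$, the required sample size thus has order $Kr^{2\gamma}/\delta^2$.

\begin{remark}[Comparison]
The endpoint $\alpha=2$ is essentially known: it follows from the Hanson--Wright inequality of \citet{Ada15} and the variational argument of \citet{Zhi24} and \citet{NAI25}. For $\Sigma=I_p$, the usual net argument shows that $O(Kp^{2/\alpha})$ samples suffice. Corollary \ref{cor:sharp} says that this argument is optimal for $\alpha\ge4/3$ and loses a power of $p$ for $\alpha<4/3$. The method of \citet{HT21} is not available here, since it applies the Poincar\'e inequality to non-convex functions.
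\end{remark}

\section{Applications}\label{sec:application}

\subsection{Minimax Covariance Estimation}

With independent heavy-tailed data, robust estimators can be much better than $\hS$. In our classes they do not reduce the order of the sample size. The reason is that Example \ref{ex:spike} is a mixture of i.i.d.\ Gaussian samples, each of which has a covariance matrix different from that of the mixture.

\begin{proposition}\label{prop:minimax}
Let $4\le K\le n$ and $2\le r\le p$. With the infimum taken over all estimators $\widetilde\Sigma=\widetilde\Sigma(X_1,\ldots,X_n)$,
\[
\inf_{\widetilde\Sigma}\ \sup_{\|\Sigma\|\le1,\ \er(\Sigma)\le r}\ \sup_{Z\in\cC}\ \E\|\widetilde\Sigma-\Sigma\|\asymp\min\left\{1,r^\gamma\sqrt{\frac Kn}\right\}.
\]
\end{proposition}

\subsection{Uniform Hanson--Wright Inequality}

Let $\xi$ be a centered random vector, $\mathcal A$ a bounded set of matrices, and $U=\sup_{A\in\mathcal A}(\xi^\top A\xi-\E[\xi^\top A\xi])$. Suppose that $\Pr(|f(\xi)-\E f(\xi)|\ge t)\le2\exp(-t^2/K)$ for all $1$-Lipschitz $f$ and all $t>0$. \citet[Theorem 2.4 of the arXiv version]{Ada15} proves
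\begin{equation}\label{eq:uhw}
\Pr(|U-\E U|\ge t)\le2\exp\left(-\frac cK\min\left\{\frac{t^2}{(\E\sup_{A\in\mathcal A}\|(A+A^\top)\xi\|)^2},\ \frac t{\sup_{A\in\mathcal A}\|A\|}\right\}\right).
\end{equation}
For a single matrix, he shows that concentration of convex functions gives the usual Hanson--Wright inequality, and he asks whether it also gives \eqref{eq:uhw}. Related inequalities for independent coordinates are due to \citet{KlZh20}. We have not found an earlier answer to the question. Inserting the spike with probability $1/2$ gives a negative one.

\begin{proposition}\label{prop:hw}
Let $p\ge3$ and $n=16p$. There is a centered isotropic random vector $Z$ in $\R^{n\times p}$ that satisfies Assumption \ref{asm:cc} with $\alpha=2$ and an absolute constant $K$, and for which
\[
\Pr\big(\lambda_{\min}(Z^\top Z)=0\big)=\frac12,\qquad \Pr\big(\lambda_{\min}(Z^\top Z)\ge n/4\big)\ge\frac14 .
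\]
Consequently, subgaussian concentration of convex Lipschitz functions does not imply \eqref{eq:uhw} with any absolute constant $c>0$.
\end{proposition}

Thus at $\alpha=2$, where the rate in \eqref{eq:source} survives, the smallest eigenvalue of $\hS$ need not concentrate.

\section{Proofs for Main Results in Section \ref{sec:result}}\label{sec:proof}

\subsection{Outline}

For Theorem \ref{thm:spike}, we condition on $v$ and study $\psi(v)=\E[f(GB_v)\mid v]$. The Lipschitz constant of $\psi$ and the Poincar\'e inequality on the sphere would give $n/k$ in place of $n/k^{3/2}$. We gain the factor $k^{-1/2}$ by showing that, for convex $f$, the gradient of $\psi$ can be large only where $\psi$ is far below its mean.

For Theorem \ref{thm:upper}, we maximize a quadratic form over a unit ball with a Gaussian center (Lemma \ref{lem:key}). Gaussian perturbation of the test vector is also the basis of the variational method of \citet{CG17} and \citet{Zhi24}. We use its second Hermite coefficient, so no exponential moments are needed. The shifted resolvent that appears in the proof is similar in spirit to the barrier of \citet{SV13}. To apply Lemma \ref{lem:key}, we write the maximum as a difference of convex functions. This general device is used by \citet{MS12} and \citet{Ada15}. Here it costs nothing for $\hS-\Sigma$, while for $\Sigma-\hS$ it produces the exponent $3/4$.

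Throughout this section,
\[
W:=\frac1nZ^\top Z-I_p,\qquad S:=\hS-\Sigma=\Sigma^{1/2}W\Sigma^{1/2}.
\]

\subsection{Preliminary Results}

We quote two known results.

\begin{lemma}[\citealp{AS94,BGL14}]\label{lem:lsi}
The log-Sobolev inequality $\Ent(f^2)\le2L\,\E\|\nabla f\|^2$ holds with $L=1$ for the standard Gaussian measure. It holds with $L=1/(k-1)$ and the spherical gradient for the uniform measure on $\bbS^{k-1}$, $k\ge2$. A log-Sobolev inequality with constant $L$ implies
\[
\Var(f)\le L\,\E\|\nabla f\|^2,\qquad \|f-\E f\|_{L^q}\le\sqrt{Lq}\,\big\|\,\|\nabla f\|\,\big\|_{L^q}\quad(q\ge2).
\]
\end{lemma}

\begin{lemma}[\citealp{KL17}]\label{lem:kl}
If $\hS_m$ is the sample covariance matrix of $m$ independent $\mathcal N(0,\Sigma)$ vectors, then $\E\|\hS_m-\Sigma\|\asymp\|\Sigma\|(\sqrt{\er(\Sigma)/m}+\er(\Sigma)/m)$.
\end{lemma}

The next lemma gives the variance bounds that we need. The truncation in its proof follows \citet{Ada15}.

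\begin{lemma}[suprema of convex quadratic forms]\label{lem:quad}
Let $K\le n$ and $Z\in\cC$. For every compact set $\mathcal H$ of positive semi-definite $p\times p$ matrices,
\begin{equation}\label{eq:quad}
\Var\Big(\max_{H\in\mathcal H}\tr(HW)\Big)\le\frac{C\eps^2}n\,\E\max_{H\in\mathcal H}\|ZH\|_F^2 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:second}
\|\E[S^2]\|\le C\eps^2\|\Sigma\|\tr(\Sigma),\qquad \E\|S\|_F^2\le C\eps^2\tr(\Sigma)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\Phi(z)=\max_H\{\tr(zHz^\top)-n\tr(H)\}$, $\nu(z)=\max_H\|zH\|_F$ and $m^2=\E[\nu(Z)^2]$. We may assume $m>0$. Inequality \eqref{eq:quad} reads $\Var(\Phi(Z))\le CKm^2$. Under Assumption \ref{asm:cp}, it holds because $\Phi$ is convex and $|\nabla\Phi|\le2\nu$.

Under Assumption \ref{asm:cc}, let $d(z)$ be the distance from $z$ to the closed convex set $\{\nu\le2m\}$, and define
\[
\widetilde\Phi(z)=\sup_{H\in\mathcal H,\ \nu(y)\le2m}\big\{2\tr(yHz^\top)-\tr(yHy^\top)-n\tr(H)\big\}.
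\]
This function is convex and $4m$-Lipschitz. The expression in braces equals $\tr(zHz^\top)-n\tr(H)-\tr((z-y)H(z-y)^\top)$. Since $\E\|ZH\|_F^2=n\|H\|_F^2$, every $H\in\mathcal H$ has $\|H\|\le m/\sqrt n$. Hence
\[
0\le\Phi-\widetilde\Phi\le\frac m{\sqrt n}\,d^2 .
\]
The function $d$ is convex and $1$-Lipschitz, and $\Pr(d(Z)=0)\ge3/4$ by Markov's inequality. Thus $\frac34(\E d(Z))^2\le\Var(d(Z))\le4K$, and so $\|d(Z)\|_{L^4}\le C\sqrt K$. We obtain $\Var(\Phi(Z))\le CKm^2+CK^2m^2/n\le CKm^2$.

Since $\E[W]=0$, the choice $\mathcal H=\{uu^\top\}$ gives $\E(u^\top Wu)^2\le C\eps^2\|u\|^4$. By polarization and homogeneity, $\E(x^\top Wy)^2\le C\eps^2\|x\|^2\|y\|^2$. Taking $y=\Sigma^{1/2}u$ and summing over the columns $x$ of $\Sigma^{1/2}$ yields $\E\|Su\|^2\le C\eps^2\tr(\Sigma)\,u^\top\Sigma u$. This implies \eqref{eq:second}.
\end{proof}

For a symmetric $p\times p$ matrix $T$ and $h\in\R^p$, define
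\[
F(T,h):=\max_{\|w\|\le1}\big\{w^\top Tw+2w^\top Th\big\}.
\]

\begin{lemma}[largest eigenvalue from second moments]\label{lem:key}
Let $T$ be a symmetric random matrix with $\tau^2:=\E\|T\|_F^2<\infty$, and let $g\sim\mathcal N(0,I_p)$ be independent of $T$. For $b>0$, put $\sigma^2:=\|\E[T^2]\|$ and $V^2:=\E[\Var(F(T,bg)\mid g)]$. Then
\[
\|\lambda_+(T)\|_{L^2}\le35\left(\sigma+b\tau+\frac Vb\right).
\]
\end{lemma}

\begin{proof}
In Steps 1 and 2, $T$ is fixed. Write $\lambda=\lambda_+(T)$, let $P$ be the spectral projection of $T$ for $(\lambda/2,\infty)$, and define
\[
D:=\frac1{2b}\,\E_g\big[F(T,bg)(gg^\top-I_p)\big].
\]

(Step 1: size of $D$) By rotational invariance of $g$, we may take $T$ diagonal, with entries $t_j$. The function $g\mapsto F(T,bg)$ is Lipschitz and even in each coordinate. Almost everywhere its gradient is $2bTw$, where $w=w(g)$ is a maximizer. Hence $D$ is diagonal, and Gaussian integration by parts gives
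\begin{equation}\label{eq:Djj}
D_{jj}=\E_g[t_jw_jg_j].
\end{equation}
If $t_j\ge0$, then $|t_jw_j|\le\lambda|w_j|$. If $t_j<0$, then $|w_j|\le b|g_j|$; otherwise, replacing $w_j$ by $-bg_j$ would shorten $w$ and increase the objective. Therefore
\begin{equation}\label{eq:Dsize}
\|D\|_F^2\le\E_g\|Tw\|^2\le\lambda^2+b^2\|T\|_F^2 .
\end{equation}

(Step 2: mass of $D$ on the top eigenvectors) We claim that
\begin{equation}\label{eq:Dtop}
\lambda\le8b\|T\|_F+16\|PD\|_F .
\end{equation}
We may assume $\lambda>8b\|T\|_F$. Almost surely, there is a unique $z=z(g)>\lambda$ for which the vector with coordinates $w_j=bt_jg_j/(z-t_j)$ has norm one. This vector maximizes the concave function $u\mapsto u^\top Tu+2bu^\top Tg+z(1-\|u\|^2)$ on $\R^p$. That function dominates the objective on the unit ball and agrees with it at $w$, so $w$ attains $F(T,bg)$. This is the classical solution of the trust-region problem \citep{MS83}.

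Choose $z_0>\lambda$ so that $\beta_j:=bt_j/(z_0-t_j)$ satisfies $\sum_j\beta_j^2=1/6$. On the event $\mathcal E=\{\sum_i\beta_i^2g_i^2\le1\}$ we have $z\le z_0$. Also,
\[
\E_g[g_j^2\mathbf 1_{\mathcal E^c}]\le\E_g\Big[g_j^2\sum_i\beta_i^2g_i^2\Big]\le3\sum_i\beta_i^2=\frac12 .
\]
By \eqref{eq:Djj}, it follows that $D_{jj}=\E_g[bt_j^2g_j^2/(z-t_j)]\ge t_j\beta_j/2\ge0$. The indices with $t_j\le\lambda/2$ contribute at most $4b^2\|T\|_F^2/\lambda^2\le1/16$ to $\sum_j\beta_j^2$. Consequently,
\[
\|PD\|_F^2\ge\frac{\lambda^2}{16}\Big(\frac16-\frac1{16}\Big)\ge\frac{\lambda^2}{256},
\]
which proves \eqref{eq:Dtop}.

(Step 3: fluctuation of $D$) Now let $T$ be random, and put $\bar D=\E[D]$. For symmetric $M$, we have $\E\langle M,gg^\top-I_p\rangle^2=2\|M\|_F^2$. By duality, $\|\E_g[\chi(g)(gg^\top-I_p)]\|_F^2\le2\E_g[\chi(g)^2]$ for every square-integrable $\chi$. Applying this to $\chi(g)=F(T,bg)-\E_T[F(T,bg)]$ and averaging over $T$ gives
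\begin{equation}\label{eq:Dvar}
\E\|D-\bar D\|_F^2\le V^2/b^2 .
\end{equation}

(Step 4: conclusion) Since $\lambda^2P\preceq4T^2$, we have $\lambda\|P\bar D\|_F\le2\|T\bar D\|_F$. Multiplying \eqref{eq:Dtop} by $\lambda$, we get
\[
\lambda^2\le8b\lambda\|T\|_F+16\lambda\|D-\bar D\|_F+32\|T\bar D\|_F .
\]
Let $\Lambda=\|\lambda\|_{L^2}$, which is at most $\tau$. The matrix $\bar D$ is deterministic, so \eqref{eq:Dsize} gives $\E\|T\bar D\|_F\le\sigma\|\bar D\|_F\le\sigma(\Lambda+b\tau)$. By the Cauchy--Schwarz inequality and \eqref{eq:Dvar},
\[
\Lambda^2\le(8b\tau+16V/b+32\sigma)\Lambda+32\sigma b\tau .
\]
Hence $\Lambda\le8b\tau+16V/b+32\sigma+\sqrt{32\sigma b\tau}$, and the last term is at most $3(\sigma+b\tau)$.
\end{proof}

\subsection{Hidden Negative Spike (Theorem \ref{thm:spike})}

\begin{proof}[Proof of Theorem \ref{thm:spike}]
We prove the inequalities for $Y=GB_v$. Passing to $Z=Y\Delta^{-1/2}$ multiplies $K$ by at most $\|\Delta^{-1}\|\le k/(k-1)\le2$. Let $f$ be smooth, convex and Lipschitz. For $B\in\R^{p\times p}$ and unit $v\in\cV$, set
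\[
\Psi(B)=\E f(GB),\qquad \psi(v)=\Psi(B_v),\qquad e(v)=\E_G\|\nabla f(GB_v)\|_F^2 ,
\]
and let $\bar\psi$ be the mean of $\psi$ on the sphere. The function $\Psi$ is convex and continuously differentiable, and $\Psi(OB)=\Psi(B)$ for every orthogonal matrix $O$.

Fix $v$, and put $A=\nabla\Psi(B_v)$, $R=(A^\top A)^{1/2}$ and $a(v)=\theta\|A\|_F$. For every matrix $M$, we have $\langle A,M\rangle=\E_G\langle\nabla f(GB_v),GM\rangle\le\sqrt{n\,e(v)}\,\|M\|_F$. Thus
\begin{equation}\label{eq:a}
a(v)^2\le\theta^2n\,e(v).
\end{equation}

(Step 1: convexity and rotations) For unit $w\in\cV$ and orthogonal $O$, convexity gives $\psi(w)=\Psi(OB_w)\ge\psi(v)+\langle A,OB_w-B_v\rangle$. Maximizing over $O$, we obtain
\begin{equation}\label{eq:tangent}
\psi(w)\ge\psi(v)+\|AB_w\|_*-\tr(AB_v).
\end{equation}
For $w=v$, this says $\|AB_v\|_*\le\tr(AB_v)$. Hence $AB_v$ is symmetric and positive semi-definite.

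The matrices $AB_w$ and $RB_w$ have the same singular values, so
\[
\|AB_w\|_*\ge\tr(RB_w)=\tr(R)-\theta w^\top Rw .
\]
Since $B_v^2=I_p-\eta vv^\top$ and $\eta\ge\theta$, we also have
\[
\tr(AB_v)=\|RB_v\|_*\le\|R^{1/2}\|_F\|R^{1/2}B_v\|_F\le\frac{\tr(R)+\tr(RB_v^2)}2\le\tr(R)-\frac\theta2v^\top Rv .
\]
We insert both bounds into \eqref{eq:tangent} and average over $w$, keeping $v$ fixed. The mean of $w^\top Rw$ is $\tr(\Pi R)/k\le\|A\|_F/\sqrt k$. Therefore
\begin{equation}\label{eq:vRv}
\frac\theta2\,v^\top Rv\le\bar\psi-\psi(v)+\frac{a(v)}{\sqrt k}.
\end{equation}

(Step 2: gradient on the sphere) Let $u\in\cV$ be a unit vector orthogonal to $v$. The derivative of $\psi$ in the direction $u$ is $-\theta(u^\top Av+v^\top Au)$. The symmetry of $AB_v$ gives
\[
v^\top Au=v^\top AB_vu=u^\top AB_vv=(1-\theta)u^\top Av .
\]
The spherical gradient thus satisfies $\|\nabla\psi(v)\|\le2\theta\|Av\|$. Since $\|Av\|^2=v^\top R^2v\le\|A\|_F\,v^\top Rv$, inequality \eqref{eq:vRv} yields
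\begin{equation}\label{eq:self}
\|\nabla\psi(v)\|^2\le8a(v)\big(\bar\psi-\psi(v)\big)+\frac{8a(v)^2}{\sqrt k}.
\end{equation}

(Step 3: variance) Let $s^2=\Var(\psi(v))$ and $\bar a^2=\E[a(v)^2]$. By Lemma \ref{lem:lsi}, \eqref{eq:self} and $1/(k-1)\le2/k$,
\[
s^2\le\frac{16}k\Big(\bar as+\frac{\bar a^2}{\sqrt k}\Big)\le\frac{s^2}2+\frac{128\,\bar a^2}{k^2}+\frac{16\,\bar a^2}{k^{3/2}} .
\]
Hence $s^2\le288\,\bar a^2k^{-3/2}$. Since $\|B_v\|\le1$, the Gaussian Poincar\'e inequality gives $\Var(f(Y)\mid v)\le e(v)$. Adding the two parts of the variance and using \eqref{eq:a}, we conclude that
\[
\Var(f(Y))\le\Big(1+\frac{288\,\theta^2n}{k^{3/2}}\Big)\E\|\nabla f(Y)\|_F^2 .
\]

(Step 4: moments) Suppose that $f$ is $1$-Lipschitz, so that $a(v)\le a_0:=\theta\sqrt n$. Let $q\ge2$ and $s_q=\|\psi(v)-\bar\psi\|_{L^q}$. Lemma \ref{lem:lsi} and \eqref{eq:self} give
\[
s_q^2\le\frac{2q}k\big\|\,\|\nabla\psi\|^2\big\|_{L^{q/2}}\le\frac{16q}k\Big(a_0s_q+\frac{a_0^2}{\sqrt k}\Big).
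\]
Hence $s_q\le a_0(16q/k+4\sqrt q\,k^{-3/4})$. We also have $s_q\le2a_0$, because $|\psi(v)-\psi(w)|\le\sqrt n\,\|B_v-B_w\|_F\le2a_0$. With $\gamma=\min\{3/4,1/\alpha\}$, the inequality $\min\{1,x\}\le x^\gamma$ now gives
\[
s_q\le a_0\big(16\min\{1,q/k\}+4\sqrt q\,k^{-3/4}\big)\le20\,a_0k^{-\gamma}q^{1/\alpha}.
\]
Finally, Lemma \ref{lem:lsi} applied conditionally on $v$ gives $\|f(Y)-\psi(v)\|_{L^q}\le\sqrt q\le q^{1/\alpha}$. The triangle inequality completes the proof.
\end{proof}

\subsection{Upper Bounds (Theorem \ref{thm:upper})}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By homogeneity, we assume $\|\Sigma\|=1$, and we write $r=\tr(\Sigma)$.

(Step 1: upper deviation) We apply Lemma \ref{lem:key} with $T=S$ and $b=r^{-1/2}$. By \eqref{eq:second}, $\sigma+b\tau\le C\eps\sqrt r$, and $\Lambda:=\|\lambda_+(S)\|_{L^2}$ is finite. Fix $h$ and put $y_w=\Sigma^{1/2}(w+h)$. Then
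\[
F(S,h)=\max_{\|w\|\le1}\tr(y_wy_w^\top W)-\tr(y_0y_0^\top W),
\]
and for $\|w\|\le1$,
\[
\|Zy_wy_w^\top\|_F\le\Big(\sqrt{n\|\hS\|}+\|Zy_0\|\Big)(1+\|y_0\|).
\]
We have $\E\|\hS\|\le1+\Lambda$ and $\E\|Zy_0\|^2=n\|y_0\|^2$. Applying \eqref{eq:quad} to each of the two terms of $F(S,h)$ gives
\[
\Var(F(S,h))\le C\eps^2(1+\Lambda)(1+\|y_0\|^4).
\]
For $h=bg$, we have $\E\|y_0\|^4\le3b^4r^2=3$, so $V^2\le C\eps^2(1+\Lambda)$. Lemma \ref{lem:key} yields $\Lambda\le C\eps\sqrt r\,(1+\sqrt\Lambda)$. Hence $\Lambda\le C(\eps\sqrt r+\eps^2r)$, which proves \eqref{eq:top}.

(Step 2: isotropic lower deviation) We show that, under either assumption,
\begin{equation}\label{eq:iso34}
\E\lambda_+(-W)\le C\min\{1,\eps p^{3/4}\}.
\end{equation}
Since $-W\preceq I_p$, we may assume $\eps p^{3/4}\le1$. Then \eqref{eq:top} with $\Sigma=I_p$ gives $\E\|Z\|^2\le Cn$. We apply Lemma \ref{lem:key} with $T=-W$ and $b=p^{-1/4}$. By \eqref{eq:second}, $\sigma+b\tau\le C\eps p^{3/4}$. For fixed $h$ and $\|w\|\le1$, the matrix
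\[
H_w:=2(I_p-ww^\top)+(w-h)(w-h)^\top
\]
is positive semi-definite, and expanding it shows that
\[
F(-W,h)=\max_{\|w\|\le1}\tr(H_wW)-\tr(H_0W).
\]
Moreover, $\|ZH_w\|_F\le2\|Z\|_F+(1+\|h\|)(\|Z\|+\|Zh\|)$. Thus \eqref{eq:quad} gives
\[
\Var(F(-W,h))\le C\eps^2(p+\|h\|^4).
\]
For $h=bg$, we have $\E\|h\|^4\le3b^4p^2=3p$. Hence $V/b\le C\eps p^{3/4}$, and \eqref{eq:iso34} follows.

(Step 3: net argument) Suppose that Assumption \ref{asm:cc} holds and $\eps p^{1/\alpha}\le1$. For a unit vector $u$, the variable $\xi=\|Zu\|/\sqrt n$ satisfies $\|\xi\|_{L^2}=1$ and $\|\xi-\E\xi\|_{L^q}\le\eps q^{1/\alpha}$. Since $|\E\xi-1|\le\|\xi-\E\xi\|_{L^2}$, we get $\|\xi-1\|_{L^q}\le2\eps q^{1/\alpha}$ for $q\ge2$. Therefore
\[
\|u^\top Wu\|_{L^{2p}}\le2\|\xi-1\|_{L^{2p}}+\|\xi-1\|_{L^{4p}}^2\le C\eps p^{1/\alpha}.
\]
There is a set $\mathcal N\subset\bbS^{p-1}$ of at most $9^p$ points such that $\|W\|\le2\max_{u\in\mathcal N}|u^\top Wu|$ \citep[Lemmas 5.2 and 5.4]{Ver12}. As $|\mathcal N|^{1/(2p)}\le3$, we obtain $\E\|W\|\le C\eps p^{1/\alpha}$.

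Together with Step 2, this proves $\E\lambda_+(-W)\le C\phi(p)$ for every $Z\in\cC$. The assumptions are preserved when the rows of $Z$ are projected onto a subspace. Hence every deterministic orthogonal projection $P$ satisfies
\begin{equation}\label{eq:iso}
\E\lambda_+(-PWP)\le C\phi(\rank P).
\end{equation}

(Step 4: general covariance) For $j\ge0$, let $Q_j$ be the spectral projection of $\Sigma$ for $[0,2^{-j}]$, and let $P_j=Q_j-Q_{j+1}$. Put
\[
u_j=\lambda_+(Q_jSQ_j),\qquad \ell_j=\lambda_+(-Q_jSQ_j),\qquad m_j=\lambda_+(-P_jSP_j).
\]
The matrix $M=u_jQ_j-Q_jSQ_j$ is positive semi-definite, and $M=M^{1/2}(P_j+Q_{j+1})M^{1/2}$. Hence
\[
\|M\|\le\|P_jMP_j\|+\|Q_{j+1}MQ_{j+1}\|\le2u_j+m_j+\ell_{j+1}.
\]
If $\ell_j>0$, then $\|M\|=u_j+\ell_j$. In all cases, therefore,
\begin{equation}\label{eq:peel}
\ell_j\le u_j+m_j+\ell_{j+1}.
\end{equation}

Let $J$ be the least integer $j\ge0$ with $2^{-j}\le\eps^2r$. Since $\hS\succeq0$, we have $\ell_J\le2^{-J}\le\eps^2r$. For $j<J$, inequality \eqref{eq:top} for the covariance matrix $Q_j\Sigma$ gives
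\[
\E u_j\le C\big(\eps\sqrt{2^{-j}r}+\eps^2r\big)\le C\eps\sqrt{2^{-j}r}.
\]
Next, $m_j\le2^{-j}\lambda_+(-P_jWP_j)$, and $\rank P_j\le N(s)$ for $s\le2^{-j-1}$. By \eqref{eq:iso},
\[
\E m_j\le C2^{-j}\phi(\rank P_j)\le C\int_{2^{-j-2}}^{2^{-j-1}}\phi(N(s))\,\mathrm ds .
\]
Summing \eqref{eq:peel} over $j<J$ gives $\E\ell_0\le C(\eps\sqrt r+\eps^2r+\cU(\Sigma))$. This is \eqref{eq:bottom}.
\end{proof}

\subsection{Sharp Rate (Theorem \ref{thm:lower} and Corollary \ref{cor:sharp})}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(Step 1: repeated Gaussian rows) Let $L=\lfloor K\rfloor$ and $m=\lfloor n/L\rfloor$, so that $mL\ge n/2$ and $1\le m\le2n/K$. Form the first $mL$ rows of $Z$ by repeating each of $m$ independent standard Gaussian vectors $L$ times. Fill the other rows with further independent standard Gaussian vectors. Then $Z$ is the image of a standard Gaussian vector under a linear map of norm $\sqrt L$, so $Z\in\cC$. We integrate out the last $n-mL$ rows by Jensen's inequality and apply Lemma \ref{lem:kl}. This gives
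\[
\E\|S\|\ge\tfrac12\E\|\hS_m-\Sigma\|\ge c\,\cG(\Sigma).
\]

(Step 2: negative spike) Fix $0<s\le\|\Sigma\|$ and let $k=N(s)$. If $k=1$, then $s\phi(k)\le\cG(\Sigma)$, and Step 1 suffices. Otherwise, take Example \ref{ex:spike} with $\cV$ spanned by the eigenvectors of $\Sigma$ whose eigenvalues are at least $s$, and with
\begin{equation}\label{eq:theta}
\theta=\phi(k)/100 .
\end{equation}
Then $\theta\sqrt n\,k^{-\gamma}\le\sqrt K/100$. The relevant constant in Theorem \ref{thm:spike} is at most $2(1+0.03K)$ or $2(1+\sqrt K/5)^2$. Both are at most $K$ when $K\ge4$, so $Z\in\cC$.

Choose $x\in\cV$ with $\Sigma^{1/2}x=v$. Then $\|x\|^2\le1/s$, so $\|S\|\ge s|x^\top Sx|=s|v^\top Wv|$. Since $Zv=(1-\theta)(1-\eta/k)^{-1/2}Gv$ and $(1-\theta)^2=1-\eta$,
\[
\E[-v^\top Wv]=1-\frac{1-\eta}{1-\eta/k}=\frac{\eta(1-1/k)}{1-\eta/k}\ge\frac\theta2 .
\]
Hence $\E\|S\|\ge s\phi(N(s))/200$. We take the supremum over $s$ and combine it with Step 1.
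\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
For the lower bound, apply Theorem \ref{thm:lower} to an orthogonal projection $\Sigma$ of rank $\lfloor r\rfloor\ge r/2$.

For the upper bound, let $\|\Sigma\|=1$ and $\tr(\Sigma)\le r$. Then $N(s)\le r/s$. Since $\gamma\le3/4$,
\[
\cU(\Sigma)\le\min\Big\{1,\int_0^1\eps(r/s)^\gamma\,\mathrm ds\Big\}\le4\phi(r).
\]
If $\eps\sqrt r\le1$, then $\eps\sqrt r\le\phi(r)$, because $\gamma\ge1/2$. Otherwise $\eps\sqrt r\le\eps^2r$. Thus $\cG(\Sigma)\le\phi(r)+2\eps^2r$, and Theorem \ref{thm:upper} gives the claim.

For the last statement, let $\|\Sigma\|=1$ and $r=\er(\Sigma)$. Splitting the integral at $1/r$ gives
\[
\cU(\Sigma)\le4\eps r^{2\gamma-1}+\cL(\Sigma)\log r\le4\cG(\Sigma)+\cL(\Sigma)\log r .
\]
We conclude by Theorem \ref{thm:upper}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We found the worst-case dimension-free rate for sample covariance matrices of dependent vectors under a convex Poincar\'e inequality and under convex concentration of order $\alpha\in[1,2]$, for $4\le K\le n$. The sample size $K\er(\Sigma)$ of \citet{NAI25} remains valid at $\alpha=2$. It becomes $K\er(\Sigma)^{2/\alpha}$ for $4/3\le\alpha<2$, and $K\er(\Sigma)^{3/2}$ in the remaining cases. One hidden direction of reduced variance accounts for the whole loss.

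The results have three limitations. For an individual $\Sigma$, our upper and lower bounds may differ by a logarithm of the effective rank. The upper bounds are in expectation, and we have not determined the sharp tail of $\lambda_+(\Sigma-\hS)$. Finally, the extremal sample is exchangeable, so our lower bounds do not address classes that also impose fast mixing.

\appendix

\section{Proofs for Applications}

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
If $\eps r^\gamma>1$, the estimator $0$ has risk at most $1$. Otherwise $\eps^2r\le\eps r^\gamma$, and $\hS$ attains the rate by Corollary \ref{cor:sharp}.

For the lower bound, take Example \ref{ex:spike} with $k=\lfloor r\rfloor$ and $\theta$ as in \eqref{eq:theta}, so that $Z\in\cC$. Let the observations be the rows of $GB_v\Pi$. This matrix has two descriptions:
\[
GB_v\Pi=Z\Sigma_0^{1/2}=G\Sigma_v^{1/2},\qquad \Sigma_0:=(1-\eta/k)\Pi,\qquad \Sigma_v:=\Pi-\eta vv^\top .
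\]
Its law therefore belongs to the model with covariance $\Sigma_0$. Its conditional law given $v$ belongs to the model with covariance $\Sigma_v$, since $G\in\cC$. All these covariance matrices have norm at most $1$ and effective rank at most $r$. For any estimator with maximal risk $\rho$,
\[
2\rho\ge\E\|\widetilde\Sigma-\Sigma_0\|+\E\big[\E[\|\widetilde\Sigma-\Sigma_v\|\mid v]\big]\ge\E\|\Sigma_0-\Sigma_v\|\ge\eta\Big(1-\frac1k\Big)\ge\frac\theta2 .
\]
Since $k\ge r/2$, we obtain $\rho\ge c\phi(r)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hw}]
Take $G$ and $v$ as in Example \ref{ex:spike}, with $k=p$ and $\theta=1$. Let $\delta$ be an independent Bernoulli variable with parameter $1/2$, and put
\[
Y=G(I_p-\delta vv^\top),\qquad Z=\Big(1-\frac1{2p}\Big)^{-1/2}Y .
\]
Then $Z$ is centered and isotropic in $\R^{n\times p}$.

(Step 1: convex concentration) Let $f$ be convex and $1$-Lipschitz. The function $\Psi(B)=\E f(GB)$ is convex and $\sqrt n$-Lipschitz, and it equals $\Psi(I_p)$ at every orthogonal matrix. Since $B_v$ is the average of the orthogonal matrices $I_p$ and $I_p-2vv^\top$, Jensen's inequality gives
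\[
\Psi(I_p)\ge\E\Psi(B_v)\ge\Psi\big((1-1/p)I_p\big)\ge\Psi(I_p)-\sqrt{n/p}=\Psi(I_p)-4 .
\]
Thus the two conditional means of $f(Y)$ given $\delta$ differ by at most $4$. Given $\delta$, the deviation of $f(Y)$ from its conditional mean has $L^q$ norm at most $C\sqrt q$. This follows from Lemma \ref{lem:lsi} when $\delta=0$, and from Theorem \ref{thm:spike} with $\alpha=2$ when $\delta=1$. Hence $Y$ and $Z$ have convex concentration of order $2$ with an absolute constant.

(Step 2: smallest eigenvalue) If $\delta=1$, then $Zv=0$. If $\delta=0$, then $Z^\top Z\succeq G^\top G$, which is almost surely invertible. We use the standard bounds \citep[Theorem 5.32 and Corollary 5.35]{Ver12}
\[
\E\|G\|\le\sqrt n+\sqrt p,\qquad \Pr\big(\lambda_{\min}(G^\top G)^{1/2}<\sqrt n-\sqrt p-t\big)\le2e^{-t^2/2}.
\]
With $t=\sqrt p=\sqrt n/4$ and $p\ge3$, we get $\lambda_{\min}(G^\top G)\ge n/4$ with probability at least $1/2$. This proves the two probability statements.

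(Step 3: failure of \eqref{eq:uhw}) Let $\mathcal A$ consist of the symmetric operators $z\mapsto-zuu^\top$ on $\R^{n\times p}$, for $u\in\bbS^{p-1}$. With $\xi=Z$,
\[
U=n-\lambda_{\min}(Z^\top Z),\qquad \sup_{A\in\mathcal A}\|A\|=1,\qquad \E\sup_{A\in\mathcal A}\|(A+A^\top)\xi\|=2\E\|Z\|\le3\sqrt n .
\]
By Step 2, $\Pr(|U-\E U|\ge n/8)\ge1/4$. Inequality \eqref{eq:uhw} would bound this probability by $2e^{-cn}$, which is impossible for large $p$.
\end{proof}

\end{document}
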